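# On the Computational Power of a Single Layer Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer normalization (LN) is nonlinear only through one scalar, the standard deviation of its input. We determine what this scalar can compute. We study tied LN-Nets, which repeat one map $\mathbf h\mapsto LN(\mathbf W\mathbf h+\mathbf b)$ and have no activation function, grouping or attention. We first prove that one fixed rational layer of width $O(d)$ uniformly approximates every continuous function on $[0,1]^d$, when only the depth and the affine input and output layers may vary. We then prove that tied LN-Nets are Turing complete, with at most quadratic slowdown. Consequently, rational tied LN-Nets with a nonsingular layer and polynomial depth decide exactly the class $\mathsf P$, and the long-run output of one fixed network is undecidable. Both theorems rest on an exact identity that splits the variance of a single LN into many identical virtual neurons.

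## 1. Introduction

Layer normalization (Ba et al., 2016) was designed to stabilize training. Ni et al. (2024) showed that it is also a source of expressive power. They studied LN-Nets, which alternate affine maps with LN, and constructed one that fits any labeling of $m$ samples with $O(m)$ layers. They asked how powerful this nonlinearity is, and proposed developing a universal approximation theory for it, including the bounded-size setting of Maiorov and Pinkus (1999).

Existing positive results add resources as the task gets harder. Ni et al. (2024) design a new layer for each pair of samples that they merge. Ni et al. (2025) obtain universal approximation by running more and more normalizations in parallel, and show that a shallow network with one normalization is not universal at any width. These results leave open the power of the operation itself: one normalization and one affine map, applied repeatedly. This is also the form that LN takes in a recurrent or looped network whose other nonlinearities are removed.

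There are reasons to expect little from this model. Without a bias, it is the power method. Widening the layer adds no nonlinear units. Every stored coordinate enters the one variance, so each part of a computation disturbs the others. Since the weights are shared, later layers cannot be tailored to repair the disturbance.

We show that the model is nevertheless universal in two senses.

- **Approximation (Theorem 1).** For each $d$, one rational hidden layer of width $O(d)$ suffices for all continuous functions on $[0,1]^d$ and all accuracies. In particular, one hidden layer of absolute constant width fits every finite dataset in every dimension.
- **Computation (Theorem 2).** Every Turing machine is simulated by one rational tied LN-Net. A computation of $T$ steps on a word $w$ needs depth $O((T+|w|+1)^2)$.

The variance stays bounded away from zero in both constructions, so neither uses the singularity of LN. Both hold with or without the usual stabilizing constant.

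## 2. Preliminary and Notation

We write $|\cdot|$ for the maximum norm of a vector, and $\|\cdot\|$ for the induced norm of a matrix or row vector. Logarithms have base 2.

**Layer Normalization.** Fix any rational $\varepsilon\ge0$. For $\mathbf u\in\mathbb R^D$ with mean $\bar u$ and variance $\operatorname{var}(\mathbf u)=\frac1D\sum_i(u_i-\bar u)^2$, let
$$LN(\mathbf u)=\frac{\mathbf u-\bar u\mathbf 1}{\sqrt{\operatorname{var}(\mathbf u)+\varepsilon}}.$$

**Definition 1 (Tied LN-Net).** A tied LN-Net of width $D$ computes
$$\mathbf h_0=LN(\mathbf W_{\rm in}\mathbf x+\mathbf b_{\rm in}),\qquad \mathbf h_{t+1}=LN(\mathbf W\mathbf h_t+\mathbf b),\qquad o_t(\mathbf x)=\mathbf c^\top\mathbf h_t+c_{\rm out}.$$
Its *hidden layer* $(\mathbf W,\mathbf b)$ is *regular* if $\operatorname{var}(\mathbf W\mathbf h+\mathbf b)\ge1$ for all $\mathbf h\in\mathbb R^D$.

A regular layer is real analytic and globally Lipschitz. The bias is essential. If $\mathbf b=0$, induction shows that $\mathbf h_t$ is an affine function of $\mathbf x$ divided by the square root of a quadratic, at every depth.

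**Envelope.** For a sequence $u(0),u(1),\dots$ of scalars or vectors, let
$$u^*(k)=\max_{j\le k}64^{\,j-k}|u(j)|.$$
Thus $u^*(k+1)=\max\{|u(k+1)|,\,u^*(k)/64\}$. Also $(u^*)^*=u^*$ and $(u^*)^2\le(|u|^2)^*$.

## 3. The Existence of Virtual Neurons in LN

In this section, we reduce a tied LN-Net to a scalar recursion. We then choose its coefficients so that consecutive terms behave as separate neurons.

### 3.1 LN as a Distance Recursion

**Lemma 1.** Let $\alpha_1,\dots,\alpha_N>0$, $\gamma_t>0$ and $p_{t,j}$ be rational, with $\gamma_t$ and $p_{t,j}$ of period $P$ in $t$. Given $r_{-N},\dots,r_{-1}$ with $r_{-1}>0$, define $r_t>0$ for $t\ge0$ by
$$r_t^2=\gamma_t+\sum_{j=1}^N\alpha_j(r_{t-j}-p_{t,j})^2.\tag{1}$$
Let $\chi_t=(r_{t-1},\dots,r_{t-N},\mathbf e_{t\bmod P})$, where the last entry is a standard basis vector of $\mathbb R^P$. There are a regular rational layer of width $8(N+P)$, an injective rational matrix $\mathbf B$ and a rational $K>0$, all independent of the initial values, such that $\mathbf h_0=LN(K\mathbf B\chi_0/r_{-1})$ gives
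$$\mathbf h_t=\mathbf B\chi_t/r_t\qquad(t\ge0).$$

*Proof.* On $\mathbb R^N\times\mathbb R^P$, consider the positive definite form
$$Q(\mathbf y,\mathbf e)=\sum_j\alpha_j\Big(y_j-\sum_ip_{i,j}e_i\Big)^2+\sum_i\gamma_ie_i^2.$$
It satisfies $Q(\chi_t)=r_t^2$. Choose $K$ so large that $Q'=Q-\varepsilon y_1^2/K^2$ is positive definite and at least $y_1^2/K^2$.

Write $Q'=\sum_ld_l\ell_l^2$ with rational $d_l>0$ and independent rational linear forms $\ell_l$. Let $D=8(N+P)$. By Lagrange's four-square theorem, $Dd_l/2=\sum_{i=1}^4a_{li}^2$ with rational $a_{li}$. Let $\mathbf B$ have the rows $\pm a_{li}\ell_l$. Then $\mathbf B\chi$ has mean zero and variance $Q'(\chi)$.

We have $\chi_{t+1}=\mathbf G\chi_t+r_t\mathbf f$, where $\mathbf f$ is the first basis vector and $\mathbf G$ is a fixed $0/1$ matrix with zero first row. With a rational left inverse $\mathbf B^+$, set
$$\mathbf W=K\mathbf B\mathbf G\mathbf B^+,\qquad \mathbf b=K\mathbf B\mathbf f.$$
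The first coordinate of $\mathbf G\mathbf B^+\mathbf h+\mathbf f$ is always 1, so the layer is regular. If $\mathbf h_t=\mathbf B\chi_t/r_t$, the next input to LN is $K\mathbf B\chi_{t+1}/r_t$. Its variance plus $\varepsilon$ equals $K^2r_{t+1}^2/r_t^2$, which proves the induction step. The same calculation gives $\mathbf h_0$. ∎

Since $\mathbf B$ is injective, the output layer can read any affine function of $r_{t-1},\dots,r_{t-N}$, divided by $r_t$. All inputs to LN have mean zero, so our results also hold for RMSNorm.

### 3.2 Separate the Neurons

All $\alpha_j$ are positive, so every stored value affects every new value. We arrange for this interference to be exactly the same across a block of $n$ consecutive steps.

**Proposition 1.** Let $n\ge2$, let $0<\eta\le1/2$, and let $\varphi_k:\mathbb R^n\to\mathbb R^n$ be rational affine maps with period $\Pi$ in $k$. There are an integer $\mu\ge1/\eta$, a rational $\kappa\in(0,\eta]$ and a recursion (1) with $N=2n$, $P=n\Pi$ that have the following property. If
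$$r_{kn+i}=\mu^i\big(1+2\kappa\,\xi_i(k)\big),\qquad 0\le i<n,\quad k\ge-2,$$
then for all $k\ge0$,
$$\xi_i(k)+\kappa\,\xi_i(k)^2=\varphi_k(\xi(k-1))_i+\xi_i(k-2)^2+e(k).\tag{2}$$
Here $e(k)$ **does not depend on $i$**, and $0\le e(k)\le\eta\,(|\xi(k-1)|^2+|\xi(k-2)|^2)$.

*Proof.* Take a large integer $\mu$, and put $\lambda=\mu^2$, $\theta=\lambda-1$ and $\kappa=\theta^{-N}$. Let $y_t=r_t-\mu^{t\bmod n}$. Fix a block $k$, and put $u_i=4\kappa\,\varphi_k(\xi(k-1))_i$. For $t=kn+i$, define the recursion by
$$r_t^2=S_i+\theta^Ny_{t-N}^2+\lambda^iu_i,\tag{3}$$
$$S_i=\theta^i+\sum_{j=1}^{i}\theta^{j-1}\big(r_{t-j}^2-\lambda^{i-j}u_{i-j}\big)+\sum_{j=i+1}^{N}\theta^{j-1}y_{t-j}^2 .$$

We first check that (3) has the form (1). Its quadratic coefficients are $\alpha_j=\theta^{j-1}$ for $j<N$ and $\alpha_N=\theta^{N-1}+\theta^N$. They do not depend on $t$.

The terms containing $u_0,\dots,u_i$ form an affine function of the values $y_{(k-1)n+l}$, $0\le l<n$. As $\mu\to\infty$, its constant term is $O(\kappa\theta^i)$ and its $l$-th coefficient is $O(\theta^{i-l/2})$. The square of $y_{(k-1)n+l}$ has coefficient $\theta^{n+i-l-1}$, so completing this square costs $O(\theta^{i+1-n})$. The remaining constant is therefore $\gamma_t=\theta^i(1+O(1/\theta))>0$. All coefficients are rational and have period $n\Pi$.

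Next, for $i<n-1$, shifting the sums and using (3) gives the key identity
$$S_{i+1}=\theta S_i+\big(r_t^2-\lambda^iu_i-\theta^Ny_{t-N}^2\big)=(\theta+1)S_i=\lambda S_i.$$
Dividing (3) by $\lambda^i$ yields
$$(1+2\kappa\xi_i(k))^2=S_0+4\kappa\,\xi_i(k-2)^2+u_i.$$
This is (2), with
$$e(k)=\frac{S_0-1}{4\kappa}=\kappa\sum_{l<n}\lambda^l\Big(\theta^{n-1-l}\xi_l(k-1)^2+\theta^{2n-1-l}\xi_l(k-2)^2\Big).$$
Every coefficient in this expression is $O(1/\theta)$. ∎

We call $\xi_i$ a *virtual neuron* and $\varphi_k(\xi(k-1))_i$ its *input*. Since $r_t>0$, the value $\xi_i(k)$ is obtained by applying
$$\psi(y)=\frac{\sqrt{1+4\kappa y}-1}{2\kappa}=y+O(\kappa y^2)$$
to the right side of (2). By Lemma 1, the input layer can set $\xi(-2)$ and $\xi(-1)$ to any affine functions of $\mathbf x$, provided $\xi_{n-1}(-1)$ is a constant greater than $-1$.

**Summary.** One shared LN layer exactly implements a recurrent network of identical neurons with arbitrary rational connections. The neurons share a disturbance $e(k)$, and each retains the square of an earlier value. We use that square as the nonlinearity, and handle the disturbance by taking differences between neurons.

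## 4. Capacity of a Network with One Shared LN Layer

**Theorem 1.** For every $d$ there is a regular rational hidden layer of width $O(d)$ with the following property. For every $f\in C([0,1]^d)$ and $\delta>0$, there are an input layer, an output layer and a depth $t$ such that
$$\sup_{\mathbf x\in[0,1]^d}|o_t(\mathbf x)-f(\mathbf x)|\le\delta.$$

The order of the width is optimal, since an input layer of width less than $d$ makes the network constant along some direction. To prove the theorem, we show that a fixed layer follows a differential equation when its input is small.

### 4.1 LN for Quadratic Flows

**Lemma 2.** Let $q(\mathbf u)=\sum_{l=1}^s\ell_l(\mathbf u)^2\mathbf c_l$, with rational linear forms $\ell_l$ on $\mathbb R^m$ and vectors $\mathbf c_l\in\mathbb Q^m$. There is a regular rational layer of width $O(m+s)$ with the following property. Suppose that $\mathbf u_0(\mathbf x)$ is affine, and that the solution of $\dot{\mathbf u}=q(\mathbf u)$ starting from $\mathbf u_0(\mathbf x)$ exists on $[0,T]$ for all $\mathbf x\in[0,1]^d$. Then each coordinate of the solution at time $T$ is a uniform limit of tied LN-Nets with this hidden layer.

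*Proof.* Use virtual neurons $\xi^\pm\in\mathbb R^m$ and $\zeta^\pm\in\mathbb R^s$, and a last neuron $\xi_\circ$. Define
$$\mathbf v=\tfrac12(\xi^+-\xi^-),\qquad \mathbf g=\tfrac12\sum_l(\zeta_l^++\zeta_l^--2\xi_\circ)\,\mathbf c_l.$$
In block $k$, give $\xi^\pm$ the input $\pm(\mathbf v+\mathbf g)(k-1)$, give $\zeta_l^\pm$ the input $\pm\ell_l(\mathbf v(k-1))$, and give $\xi_\circ$ the input 0. Proposition 1 with $\Pi=1$ and $\eta=1/2$, followed by Lemma 1, fixes the hidden layer.

For small $\sigma>0$, start from $\xi^\pm(-1)=\pm\sigma\mathbf u_0(\mathbf x)$, with all other initial values zero. Let $R-1$ bound the exact solutions. As long as $|\mathbf v|\le R\sigma$, induction on (2) shows that every neuron is $O(\sigma)$ and equals its input up to $O(\sigma^2)$. In particular, $\mathbf g$, $\xi^++\xi^-$ and $\xi_\circ$ are $O(\sigma^2)$, which keeps the next inputs within the same bound.

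Subtracting the equations for $\xi^+$ and $\xi^-$ cancels $e(k)$, and gives
$$\mathbf v(k)=\mathbf v(k-1)+\mathbf g(k-1)+O(\sigma^3).$$
The disturbance also cancels in $\mathbf g$. For $k\ge2$,
$$\mathbf g(k)=q(\mathbf v(k-3))-\kappa\,q(\mathbf v(k-1))+O(\sigma^3)=(1-\kappa)\,q(\mathbf v(k))+O(\sigma^3).$$
Thus $\mathbf v/\sigma$ follows Euler's method with step $(1-\kappa)\sigma$, initial error $O(\sigma)$ and local error $O(\sigma^2)$. By the discrete Gronwall inequality, it stays within $O(\sigma)$ of the solution up to time $T$, uniformly in $\mathbf x$. This also maintains $|\mathbf v|\le R\sigma$.

At depth $kn$ the output layer can read any coordinate of $\mathbf v(k-1)/(\sigma r_{kn})$, and $r_{kn}=1+O(\sigma)$. Take $k=\lfloor T/((1-\kappa)\sigma)\rfloor$ and let $\sigma\to0$. ∎

### 4.2 LN for Universal Approximation

We use the following theorem of Bournez and Pouly (2020).

> There is a fixed polynomial vector field $p$ such that, for every continuous $\phi:\mathbb R\to\mathbb R$ and every $\delta>0$, some solution of $\dot{\mathbf y}=p(\mathbf y)$ exists on $\mathbb R$ and satisfies $|y_1-\phi|\le\delta$ everywhere.

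We may take the coefficients of $p$ to be rational, since any coefficient can be stored in a constant coordinate.

*Proof of Theorem 1.* Use as variables all monomials in $\mathbf y$ whose individual exponents are at most $\deg p$, including the monomial 1. The derivative of each is a rational quadratic form in these variables, and $\dot y_1$ is a linear form in them.

Take $d+1$ copies of this system, and call their $y_1$-coordinates $g_0,\dots,g_d$. Add the equations
$$\dot{\mathbf x}=0,\qquad \dot U=\sum_{i=1}^dx_i\dot g_i,\qquad \dot E=UE,\qquad \dot S=g_0E,$$
with $U(0)=\sum_ix_ig_i(0)$, $E(0)=1$ and $S(0)=0$. This is a homogeneous quadratic system with $O(d)$ variables and $O(d)$ products. Each product is a difference of two squares, and the initial state is affine in $\mathbf x$. Hence Lemma 2 applies, with a layer that depends only on $d$. The solution satisfies
$$S(T)=\int_0^Tg_0(t)\exp\Big(\sum_{i=1}^dx_i\int_0^tg_i\Big)\,dt.$$

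By the Stone–Weierstrass theorem, it suffices to approximate a sum $\sum_{j=1}^mc_j\exp(\mathbf a_j^\top\mathbf x)$. Choose a $C^1$ path $\mathbf a(t)$ with $\mathbf a(0)=0$ and $\mathbf a=\mathbf a_j$ on $[2j-1,2j]$. Choose a continuous $\phi$ supported on these intervals, with integral $c_j$ over the $j$-th. Initial conditions can make $g_0$ arbitrarily close to $\phi$ and $(g_1,\dots,g_d)$ arbitrarily close to $\dot{\mathbf a}$. Then $S(2m)$ is arbitrarily close to the sum, uniformly in $\mathbf x$. ∎

**Corollary 1.** There is one rational hidden layer with which tied LN-Nets classify any finite set of distinct samples, in any dimension and with any labels. In particular, the networks with this hidden layer and unrestricted depth have infinite VC dimension.

*Proof.* Map the samples injectively into $[0,1]$ by an affine function. Interpolate their integer labels by a continuous function, apply Theorem 1 with $d=1$ and $\delta=1/3$, and round the output. ∎

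**Summary.** A fixed layer can follow any finite computation of the above kind, because the input scale can be chosen in advance. A Turing machine has no known running time, so the network must increase its own precision as it runs. We construct this mechanism next.

## 5. Exploit the Nonlinearity of LN for Computation

For a binary word $w$ of length $|w|$, define
$$\operatorname{code}(w)=\sum_i(2w_i+1)4^{-i},\qquad \operatorname{enc}(w)=2^{-40|w|}\big(1,\ \operatorname{code}(w),\ 4^{-|w|}\big)\in\mathbb Q^3.$$
This encoding has $O(|w|+1)$ bits and does not depend on the machine.

**Theorem 2.** For every deterministic multitape Turing machine there are a rational tied LN-Net with a regular hidden layer and a constant $C$ such that, for every word $w$:

1. If the machine does not accept $w$, then $o_t(\operatorname{enc}(w))\le-1$ for all $t$.
2. If it accepts $w$ within $T$ steps, then $o_t(\operatorname{enc}(w))\ge1$ for all $t\ge C(T+|w|+1)^2$.

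We store the tape in the *direction* of a small vector. Identical neurons distort all coordinates in the same way to first order, so they preserve this direction far more accurately than the length. To read a symbol, we amplify a linear test of the vector to unit size. A feedback rule keeps the vector small enough for accuracy and large enough for fast reading.

### 5.1 LN for Multiplication

A *circuit* is a finite sequence of stages. Each gate multiplies two rational affine functions of the outputs of the previous stage. The first stage reads a state vector, and the next state is a rational affine function of the last stage. One pass through the circuit is a *round*. Envelopes below are taken over rounds.

**Lemma 3.** Fix a circuit, a rational affine function $\Omega$ of its state, $R\ge1$ and $\delta>0$. There is a rational tied LN-Net with a regular layer that takes the initial state as input and runs one round every $P$ layers, with each product $uv$ replaced by a value $[uv]$. The following hold as long as $\Omega$ and all gate inputs have stayed in $[-R,R]$.

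(a) $|[uv]-uv|\le\delta\,u^*v^*$.

(b) If gates of one stage multiply a common scalar $u$ by the coordinates of a vector $X$, then for every row vector $f$,
$$\big|f[uX]-u\,fX\big|\le\delta\,u^*\big((fX)^*+\|f\|\,(|X|^2)^*\big).$$

(c) For $kP\le t<(k+1)P$, we have $|r_to_t-\Omega(k)|\le\delta$. The numbers $r_t>0$ are bounded above by a constant.

The proof is in Appendix A. Part (b) is the statement that directions are preserved: a linear relation $fX=0$ survives up to second order.

### 5.2 Turing Machines as Linear Tests

Following Siegelmann and Sontag (1995), we replace the tapes by $m$ binary stacks and represent each stack by its code $c_i$. The sign of $c_i-1/8$ tests emptiness, and the sign of $c_i-5/8$ reads the top symbol. Both tests have absolute value at least $1/8$. Pushing a bit $b$ is the map $c_i\mapsto(c_i+2b+1)/4$, and popping a known bit is its inverse.

Each instruction makes one test. Depending on the sign, it performs at most one stack operation and jumps. The starting instruction has the constant test 1. So do the accepting and rejecting instructions, which loop forever. A run of $T$ machine steps takes $O(T+|w|+1)$ instructions.

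We add a timer $\tau$ and write $v=(1,c_1,\dots,c_m,\tau)$, so that tests and operations are linear in $v$. We then build a graph with four cyclically ordered levels. Level 0 consists of the instructions. Each outcome of an instruction has its own chain of three nodes, on levels 1, 2 and 3, leading to the next instruction. Every node $q$ has a test $f_q$ with $\|f_q\|\le2$, and an exponent $\beta_q$:

| Level of $q$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $f_qv$ | the instruction's test | $1$ | $1$ | $\tau$ |
| $\beta_q$ | $0$ | $0$ | $1/400$ | $-1/419$ |

An edge $e=(q,s)$ leaves $q$ when its test has sign $s$. Its matrix $M_e$ fixes the first coordinate, divides $\tau$ by 4, and performs the stack operation if $q$ is on level 0. Edges leaving the same node have different heads. We add one level-3 node $q_{-1}$ with a positive edge to the starting node $q_0$.

The exact run $(q_n,s_n,v_n)$ starts at $v_0=(1,\operatorname{code}(w),0,\dots,0,\tau_0)$, and its $n$-th edge has matrix $M_n$. Its timer is $\tau_n=4^{-(n+|w|+n_0)}$, where $n_0\ge4$ is a constant chosen later. Put $\ell_n=\log(1/\tau_n)$.

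**Lemma 4.** Let $\tilde v_0=v_0$ and $\tilde v_{n+1}=M_n\tilde v_n+\Delta_n$, where $\Delta_n$ has first coordinate zero and $|\Delta_n|\le\tau_n^2$. Then $|\tilde v_n|\le3/2$, and $f_{q_n}\tilde v_n$ has sign $s_n$. Moreover, $\log(1/|f_{q_n}\tilde v_n|)$ equals $\ell_n+O(1)$ on level 3 and $O(1)$ on the other levels.

*Proof.* At step $n+1$ each stack has height at most $n+1+|w|$. Later pops can outnumber later pushes by at most this height. An error introduced at that step is therefore magnified by at most $1/\tau_{n+1}$. The total error in a stack is at most $\sum_n\tau_n^2/\tau_{n+1}\le6\tau_0<1/16$. The same sum bounds the relative error in the timer. ∎

### 5.3 The Relay

We give each node $q$ a scalar *amplifier* $z_q$ and a *register* $X_q\in\mathbb R^{m+2}$. Let $H$ be 0 on $(-\infty,3/4]$, 1 on $[1,\infty)$, and linear in between. Define
$$\mathrm{on}_q=\max_{(p,s)\to q}H(sz_p),\qquad \mathrm{off}_q=\max_{\nu\text{ on the level after }q}H(|z_\nu|),$$
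$$g_q=(1-\mathrm{off}_q)\max\{\mathrm{on}_q,H(|z_q|)\},$$
where an empty maximum is 0. The *rates* are
$$\rho_q=\frac{1-g_q}{32}+\frac{2g_q}{\max\{1,|z_q|\}},\qquad \pi_q=\frac{1-\mathrm{on}_q}{32}+2^{\beta_q}\,\mathrm{on}_q .$$
They are continuous in $z$, and lie in $[1/32,2]$ when $|z|\le3$. Fix a rational $\omega>0$ with $\omega\sum_e\|M_e\|\le10^{-3}$. The ideal update is
$$X_q\leftarrow\pi_qX_q+I_q,\qquad z_q\leftarrow\rho_qz_q+f_qI_q,\qquad I_q=\omega\sum_{e=(p,s)\to q}s\,z_pM_eX_p .$$

The active node holds its register while its amplifier doubles. When the amplifier reaches unit size, its sign switches on the correct successor, and the old variables decay.

**Proposition 2.** For every $\delta>0$ and every rational affine function $\Omega$ of $(z,X)$, there is a rational tied LN-Net with a regular layer that runs the following perturbed update. Put $Y=(|X|^2)^*$, where $X$ collects all registers. If $|z|\le3$ and $|X|\le1$ through round $k$, then for every node $q$ and row vector $f$,
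$$|fX_q(k+1)-\pi_qfX_q-fI_q|\le\delta\Big[(fX_q)^*+\omega\!\!\sum_{e=(p,s)\to q}\!\!z_p^*(fM_eX_p)^*+\|f\|Y\Big],\tag{4}$$
$$|z_q(k+1)-\rho_qz_q-f_qI_q|\le\delta\Big[z_q^*+\omega\!\!\sum_{e=(p,s)\to q}\!\!z_p^*(f_qM_eX_p)^*+Y\Big].\tag{5}$$
Quantities without an argument are evaluated in round $k$. The output satisfies Lemma 3(c).

The proof is in Appendix A. Note that $\delta$ is a fixed constant, which cannot decrease as the computation gets longer.

**Definition 2 (Ready).** Let $(p,s_-)\to q$ be an edge and $s$ a sign. Let $v$ have first coordinate 1 and satisfy $|v|\le2$. Write $A$ for the first coordinate of $X_q$. The relay is *ready for $(p,q,s,v)$ at scale $a>0$* if $|z|\le3$ and $|X|\le1$ in all rounds so far, and the following hold in the current round.

- (R1) $s_-z_p\ge1$.
- (R2) $a^{2/3}\le sz_q=z_q^*\le1/4$.
- (R3) $A=A^*=a$ and $(X_q-Av)^*\le a^{1.4}$.
- (R4) Every variable other than $z_p,z_q,X_q$ has envelope at most $a^{1.4}$, and $Y\le a^{1.8}$.

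In a ready round, put
$$L=\log(1/a),\qquad Z=\log(1/|z_q|),\qquad \Lambda=L-\beta_qZ.$$
The number $\Lambda$ predicts $\log(1/A)$ at the moment when $z_q$ reaches unit size.

**Proposition 3.** The following holds for all sufficiently small $\delta$, and all $a$ sufficiently small given $\delta$. Suppose the relay is ready for $(p,q,s,v)$ at scale $a$. Let the edge $(q,s)\to q'$ have matrix $M$. Suppose that $|Mv|\le3/2$ and $f_{q'}Mv=s'2^{-F}$, with $s'=\pm1$ and $F\le L/10$.

Then after at least $L/2$ and at most $2L$ rounds, the relay is ready for $(q,q',s',v')$ at a scale $a'$, where
$$|v'-Mv|\le a^{1/3},\qquad a^{1.01}\le a'\le a^{0.99},$$
$$\Lambda'=\Lambda-\beta_{q'}(\Lambda+F)+O(\delta L+1).\tag{6}$$
Throughout these rounds, $s_-z_p+sz_q\ge7/8$, and all other amplifiers have absolute value at most $a^{0.47}$. The implied constant depends only on the graph.

The proof is in Appendix B.

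### 5.4 LN for Turing Computation

*Proof of Theorem 2.* Start from $z_{q_{-1}}=2$, $z_{q_0}=1/4$ and $X_{q_0}=\tau_0^{20}v_0$, with all other variables zero. This state is a rational affine function of $\operatorname{enc}(w)$. It is ready, with $\Lambda_0=L_0=20\ell_0$.

We claim that the relay is successively ready for $(q_{n-1},q_n,s_n,\tilde v_n)$, with $\tilde v_n$ as in Lemma 4, and that
$$|\Lambda_n-20\ell_n|\le\ell_n\qquad\text{whenever }4\mid n.\tag{7}$$

Suppose this holds up to some $n$ divisible by 4. Then $\Lambda_n=L_n$. A transition changes $L$ by at most one percent. For large $n_0$, we therefore have $18\ell_j\le L_j\le22\ell_j$ during the next four transitions. Lemma 4, with the last perturbation set to zero, gives the hypotheses of Proposition 3 and the correct next sign. Each new perturbation has size at most $a_j^{1/3}\le\tau_j^2$, as required.

Applying (6) on levels 1, 2, 3 and 0 gives
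$$\Lambda_{n+4}=\Big(1+\frac1{419}\Big)\Big(1-\frac1{400}\Big)\Lambda_n+\frac{\ell_n}{419}+O(\delta\ell_n+1).$$
Equivalently,
$$\Lambda_{n+4}-20\ell_{n+4}=\Big(1-\frac1{8380}\Big)(\Lambda_n-20\ell_n)+O(\delta\ell_n+1).$$
Choose $\delta\le1/8$ small and then $n_0$ large, both independently of $w$. Then (7) holds at $n+4$, and the claim follows for all $n$. The first $n$ transitions take at most $\sum_{j<n}44\ell_j=O((n+|w|+1)^2)$ rounds.

Let $\Omega$ be the sum of the four amplifiers in the accepting loop, minus $1/2$. If the run never enters this loop, Proposition 3 gives $\Omega\le-1/4$ in every round. Once two consecutive nodes of the run lie in the loop, all signs are positive, and $\Omega\ge1/4$ in every later round. By Lemma 3(c), multiplying the output layer by a rational constant gives both assertions. ∎

**Corollary 2.** A language is in $\mathsf P$ if and only if there are a rational tied LN-Net with a regular layer and a polynomial $p$ such that, for all $t\ge p(|w|)$, the output $o_t(\operatorname{enc}(w))$ is at least 1 on members and at most $-1$ on nonmembers.

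*Proof.* Theorem 2 gives one direction. Conversely, a regular layer is Lipschitz, and $\mathbf h_0$ is the normalization of an explicitly computed rational vector. So $O(t+|w|+1)$ bits of precision determine $o_t$ to within $1/2$, in polynomial time. ∎

**Corollary 3.** There is one rational tied LN-Net with a regular layer for which it is undecidable, given $w$, whether $o_t(\operatorname{enc}(w))$ is ever positive.

*Proof.* Apply Theorem 2 to a universal machine. ∎

**Summary.** A single LN layer with fixed weights can regulate its own precision. It thereby runs any algorithm with polynomial overhead, while its hidden state stays in a bounded set.

## 6. Related Work

Ni et al. (2024) introduced LN-Nets, the reduction from LN to spherical projection, and the classification theorem that motivates this paper. Ni et al. (2025) proved universality with a growing number of parallel normalizations, and Ni et al. (2026) studied LN placed next to an activation. LN has also been treated as the nonlinearity of a flow with time-dependent controls (arXiv:2612.39034). In looped transformers, Wu et al. (2026) showed that LN supports learning the power method. Known constructions for general computation by transformers use attention and activation functions (Giannou et al., 2023; Merrill and Sabharwal, 2024). To our knowledge, neither form of universality was known for one shared affine map and one LN.

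With coordinatewise activations, Siegelmann and Sontag (1995) proved efficient Turing completeness for saturated linear units. Kilian and Siegelmann (1996) treated sigmoid units, with at least exponential slowdown. Zhang et al. (2023) and Abadie et al. (2026) studied approximation by iterating ReLU networks. All of these use many separate nonlinear units in each step. Cardona et al. (2021) constructed a Turing complete analytic diffeomorphism of a sphere by compactifying a time-changed polynomial flow. For $\varepsilon=0$ our layer is also an analytic self-map of a sphere, though not an invertible one. It has the prescribed form of an LN layer and comes with a quadratic time bound.

Several of our tools have precedents. Virtual neurons in a delay line appear in Appeltant et al. (2011) and Stelzer et al. (2021), where the input to the nonlinear unit can be chosen freely. Proposition 1 addresses the constraint specific to LN, that every stored value enters the variance. Small-signal emulation and four-neuron multiplication appear in Kidger and Lyons (2020) and Lin et al. (2017). Keeping unbounded data in the nearly linear range of a smooth unit goes back to Kilian and Siegelmann (1996). Our amplifiers are inspired by heteroclinic realizations of graphs (Ashwin and Postlethwaite, 2013).

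## 7. Conclusion

We proved that one affine map followed by one LN, when iterated, is a universal approximator and an efficient universal computer. No activation function, grouping or layer-dependent weights are needed. The bias is needed: without it, the same architecture computes only an affine function over the square root of a quadratic, plus a constant.

**Limitation and Future Work.** Our results concern representation, and say nothing about whether training finds these weights. The constants are large. Unbounded computation requires unbounded precision, as it does for any model with a bounded finite-dimensional state. Theorem 1 gives no rate in the depth, and we do not prove that the quadratic slowdown in Theorem 2 is optimal. The smallest Turing complete width also remains open.

## Appendix A. Proofs Related to Multiplication

### A.1 Proof of Lemma 3

**Construction.** Let the circuit have $\Delta$ stages, numbered from 0, and let $\sigma>0$ be a small rational. Stage $l$ of round $k$ is *loaded* in block $3(k\Delta+l)-1$ and *read* two blocks later.

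Each gate has four virtual neurons. When loaded, they receive the inputs $\sigma(u+v)$, $\sigma u$, $\sigma v$ and $0$. In all other blocks their inputs are zero. If their values when read are $\xi_a,\xi_b,\xi_c,\xi_d$, define
$$[uv]=\frac{\xi_a-\xi_b-\xi_c+\xi_d}{2\sigma^2}.$$
The next stage is loaded in the following block, so its inputs are affine functions of the preceding block.

The last neuron, with index $n-1$, receives $\sigma\Omega(k)$ when stage 0 is loaded. In other blocks it receives its own previous value. In block $-1$, set this neuron and those of stage 0 equal to their prescribed inputs, except that the last neuron is set to $\sigma\Omega(0)$. All other initial values are zero. Apply Proposition 1 with $\Pi=3\Delta$ and $\eta=\sigma^2$, and then Lemma 1.

Lemma 1 requires $r_{-1}$ to be independent of the network input. Accordingly, Lemma 3 and Proposition 2 are understood for initial states with one prescribed rational value of $\Omega(0)$. In Theorem 2 this value is $-1/2$.

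Constants below depend only on the circuit and $R$. By induction on (2), every neuron has absolute value at most $3R\sigma$ and equals its input up to $O(\sigma^2)$. For the last neuron, these errors accumulate over at most $3\Delta$ blocks. Hence $e=O(\sigma^4)$.

**Products.** Fix a stage and a round $k$, and freeze the realized sequence $e$. The value of a neuron of this stage, when read in round $k$, is a function $\Phi(\zeta_0,\dots,\zeta_k)$ of its loading inputs $\sigma\zeta_0,\dots,\sigma\zeta_k$. It is the same function for all neurons of the stage.

On the complex polydisc $|\zeta_j|\le2R+2$, the recursion defining $\Phi$ is holomorphic, and all its values are $O(\sigma)$. The last loaded value is $\sigma\zeta_k+O(\sigma^2)$. Therefore
$$\Psi:=\Phi/\sigma^2-\zeta_k^2=O(\sigma).$$

With $e$ frozen, a neuron depends on its past only through its value two blocks earlier, and the derivative of this dependence is $O(\sigma)$. For $j<k$, the chain rule shows that $\partial_j\Phi$ is either zero, or $O(\sigma)$ times a product of at least $k-j+1$ such derivatives. Hence $|\partial_j\Psi|\le C(C\sigma)^{k-j}$.

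Now apply Cauchy's estimates. On $|\zeta|\le2R$, a partial derivative of $\Psi$ of order two or three, with smallest index $j$, is at most $C(C\sigma)^{\max\{1,k-j\}}$. For small $\sigma$, the derivative with indices $j_1,j_2$ or $j_1,j_2,j_3$ is thus at most $(\delta/8)\prod_i128^{\,j_i-k}$, uniformly in $k$. Summing geometric series gives
$$|D^2\Psi(u,v)|\le\delta u^*v^*,\qquad |D^3\Psi(u,v,v)|\le\delta u^*(v^*)^2,$$
where $u$ and $v$ denote whole input sequences. Moreover,
$$[uv]-uv=\frac12\int_0^1\!\!\int_0^1D^2\Psi_{su+s'v}(u,v)\,ds\,ds'.$$
This proves (a).

For (b), take $v$ to be a coordinate of $X$, and move the base point from $su+s'v$ to $su$. This changes the expression by at most $\delta u^*(|X|^2)^*$. What remains is linear in $v$, with the same coefficients for every coordinate. Applying $f$ to this linear part gives at most $\delta u^*(fX)^*$.

**Output.** Let $P=3\Delta n$. For $kP\le t<(k+1)P$, the preceding $n$ terms of the recursion contain each neuron index once. With $y_t$ as in Proposition 1,
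$$\sum_{j=1}^ny_{t-j}=2\kappa\mu^{n-1}\big(\sigma\Omega(k)+O(\sigma^2)+O(\sigma/\mu)\big).$$
The left side is a fixed affine function of $r_{t-1},\dots,r_{t-n}$. By Lemma 1, we may take $o_t$ to be this sum divided by $2\kappa\mu^{n-1}\sigma r_t$. Since $\mu\ge\sigma^{-2}$ and $r_t\le2\mu^n$, this proves (c). ∎

### A.2 Proof of Proposition 2

Approximate each $\rho_q$ and $\pi_q$ within $\delta/4$ on $|z|\le3$ by a rational polynomial. Build a circuit that evaluates these polynomials while carrying $z$ and $X$ forward through multiplication by 1. Its last stage forms the products $\rho_qz_q$, $\pi_qX_q$ and $z_p(M_eX_p)$.

Let $R-1$ bound $\Omega$ and the exact gate inputs on $|z|\le3$, $|X|\le1$. Apply Lemma 3 with a much smaller accuracy $\delta'$. By part (a) and induction over the stages, the perturbed gate inputs lie in $[-R,R]$, and the computed rates are within $\delta/2$ of the true rates.

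Parts (a) and (b), with the envelope identities of Section 2, show that the carried copies satisfy
$$(\hat z_p-z_p)^*\le C\delta'z_p^*,\qquad (|\hat X|^2)^*\le CY,$$
$$(f\hat X_p-fX_p)^*\le C\delta'\big((fX_p)^*+\|f\|Y\big)\quad\text{for every }f.$$
In the last stage, apply (a) to the amplifier products and (b) to the register products. For small $\delta'$, adding the errors gives (4) and (5). ∎

## Appendix B. Proof of Proposition 3

### B.1 Required Lemma for the Proof

The following lemma shows that a sequence with nonnegative inflow stays close to its envelope.

**Lemma 5.** Let $\rho\ge1/32$, $\delta\le1/64$ and $j\ge0$. Suppose that $u(k+1)\ge\rho u(k)-\delta u^*(k)-j$. Then the *deficit* $D=u^*-u$ satisfies
$$D(k+1)\le2\rho D(k)+2j.$$

*Proof.* We have $u(k+1)\ge u^*(k)/64-(\rho D(k)+j)$. Hence both $u^*(k)/64-u(k+1)$ and $|u(k+1)|-u(k+1)$ are at most $2(\rho D(k)+j)$. ∎

### B.2 Proof of Proposition 3

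Number the ready round 0, keeping the earlier rounds in all envelopes. Let $k_1$ be the first round with $sz_q\ge1$, and put $k_2=k_1+\lceil L/2\rceil$. Implied constants depend only on the graph.

We use the following bounds for $0\le k\le k_2$:
$$X^*\le a^{0.98},\qquad |z_p|,|z_q|\le3,\qquad z_\nu^*\le a^{0.47}\quad(\nu\ne p,q).\tag{8}$$
They hold in round 0. In Steps 1–4, the estimates for a round use (8) only in earlier rounds and re-establish it, so (8) follows by induction. Together with (R4), it gives $Y\le a^{1.8}$.

**Step 1: the rates.** By (8), only $z_p$ and $z_q$ can reach $3/4$ in absolute value, and all inflows are $O(a^{0.98})$. These inflows are at most $\delta|z_q|$ while $|z_q|\ge a^{2/3}$.

While $s_-z_p\ge1$ and $sz_q<1$, we have $\rho_q=2$. So (5) gives $z_q(k+1)=(2+O(\delta))z_q(k)$. If also $sz_q\le3/4$, then $s_-z_p(k+1)=2+O(\delta)$. If instead $sz_q>3/4$, then $k=k_1-1$ and $0<s_-z_p(k_1)\le3$.

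For $k\ge k_1$, we have $g_q=1$ and $\rho_p=1/32$. Hence $sz_q=2+O(\delta)$ and $|z_p|\le1/8$ for $k>k_1$.

Thus $z_q^*=sz_q$ and $s_-z_p+sz_q\ge7/8$ throughout. Also
$$2\le k_1=Z+O(\delta L+1)\le0.7L,$$
so $k_2\le2L$. The remaining rates are as follows.

- $\pi_q=2^{\beta_q}$ for $k<k_1$, and $\pi_q=1/32$ for $k>k_1$.
- $\pi_{q'}=\rho_{q'}=1/32$ for $k<k_1-1$. For $k\ge k_1$, we have $\pi_{q'}=2^{\beta_{q'}}$ and $\rho_{q'}=2$. Here $\mathrm{off}_{q'}=0$, because neither $p$ nor $q$ is on the level after $q'$.
- All rates other than $\rho_p,\rho_q,\pi_q,\rho_{q'},\pi_{q'}$ equal $1/32$.

In each omitted round the rate lies in $[1/32,2]$.

**Step 2: distant registers.** Call a node *near* if it is $q$ or the head of an edge leaving $q$. Let $J$ be the largest envelope of a register at a node that is not near.

Such a register receives nothing from $X_q$. Its inflow from the other near nodes is $O(a^{0.47+0.98})$. By (4) and the choice of $\omega$,
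$$J(k+1)\le J(k)/16+O(a^{1.45}).$$
Therefore $J\le a^{1.4}$ throughout. Every edge into $q$ or $q'$, except $(q,s)$, starts at a node that is not near. Its contribution to (4) or (5) is $O(a^{1.4})$.

**Step 3: the source register.** For $k<k_1$, induction with (4) gives $A(k+1)=(2^{\beta_q}+O(\delta))A(k)$. Hence, for $k\le k_1$,
$$A^*=A\in[a^{1.002},a^{0.998}],\qquad \log(1/A(k_1))=\Lambda+O(\delta L+1).\tag{9}$$
For $k\ge k_1$, we have $A^*(k)=O(16^{k_1-k}A(k_1)+a^{1.4})$. Lemma 5 gives $A^*-A=O(a^{1.4})$.

Let $G=(X_q-Av)^*$. Apply (4) to each coordinate of $X_q-Av$ to get
$$G(k+1)\le(\pi_q+\delta)G(k)+O(a^{1.4}).$$
Thus $G\le a^{1.39}$ throughout. For every $f$ with $\|f\|=O(1)$, it follows that
$$fMX_q=(fMv)A^*+O(a^{1.39}),\qquad (fMX_q)^*\le|fMv|A^*+O(a^{1.39}).\tag{10}$$

**Step 4: the transfer.** Let $A'$ be the first coordinate of $X_{q'}$. We treat three kinds of scalar sequence $u$ together, each with a weight $\phi$:

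- $u=A'$, with $\phi=1$;
- $u=s'z_{q'}$, with $\phi=2^{-F}$;
- $u$ a coordinate of $X_{q'}-A'Mv$, with $\phi=0$.

In each case $u^*(0)=O(a^{1.4})$. Let $\rho(k)$ be the corresponding rate, $\pi_{q'}$ or $\rho_{q'}$. By (4), (5) and (10),
$$|u(k+1)-\rho(k)u(k)-g(k)|\le\delta u^*(k)+O(a^{1.39}),\tag{11}$$
where $g=(1+O(\delta))\,\omega\phi\,|z_q|A^*\ge0$.

If $\phi=0$, then $u^*=O(a^{1.39})$ through round $k_1$. Afterwards its growth rate is at most $2^{1/400}+\delta$. Therefore
$$(X_{q'}-A'Mv)^*\le a^{1.38}\qquad(k\le k_2).\tag{12}$$

If $\phi>0$, then $\phi A(k_1)\ge a^{1.11}$. The product $|z_q|A^*$ increases up to round $k_1$, and $g(k_1-1)=\Theta(\phi A(k_1))$. The rate is $1/32$ in all but the last of these rounds. Hence $u^*(k_1)=O(\phi A(k_1))$, and Lemma 5 bounds the deficit by $O(a^{1.39})$ through round $k_1$. Now (11) gives $u(k_1)\ge g(k_1-1)-O(a^{1.39})$. Thus $u(k_1)=\Theta(\phi A(k_1))$.

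From round $k_1$ on, $\rho$ is a constant at least $2^{-1/419}$. Induction with (11) gives $u(k)\ge a^{1.2}$ and
$$u^*(k+1)=u(k+1)=(\rho+O(\delta))u(k)+g(k).$$
By Step 3, $g(k)/u(k)=O(8^{k_1-k}+a^{0.2})$. The sum of these ratios up to round $k_2$ is $O(1)$. Therefore
$$\log u(k)=\log(\phi A(k_1))+(k-k_1)\log\rho+O(\delta L+1)\qquad(k_1\le k\le k_2).\tag{13}$$

Put $a'=A'(k_2)$. Equations (9) and (13) give
$$L'=\Lambda-\beta_{q'}L/2+O(\delta L+1),\qquad Z'=\Lambda+F-L/2+O(\delta L+1).$$
Forming $L'-\beta_{q'}Z'$ proves (6). We have $|\Lambda-L|\le L/600$ and $-2\le F\le L/10$. Hence $0.99L\le L'\le1.01L$ and $0.49L\le Z'\le0.61L$. This gives the new conditions (R1) and (R2), and $A'^*(k_2)=a'$.

We can now check (8). Steps 1–3 cover $z_p$, $z_q$, $X_q$ and the distant registers. The variables at $q'$ are $O(a^{0.998})$ through round $k_1$, and are covered by (12) and (13) afterwards. The register at the other successor of $q$, if there is one, has rate $1/32$ and inflow $O(a^{0.998})$. Every remaining amplifier has rate $1/32$ and inflow $O(a^{0.98})$. This closes the induction.

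**Step 5: erasure.** Let $K$ be the largest envelope among all variables except $z_q$, $z_{q'}$ and $X_{q'}$. For $k>k_1$, these variables all have rate $1/32$. Their inflow from $X_{q'}$ is $O(a^{1.45})$, and every other source register is counted in $K$. As in Step 2,
$$K(k+1)\le K(k)/16+O(a^{1.45}),\qquad\text{so}\qquad K(k)=O(16^{k_1-k}+a^{1.45}).\tag{14}$$
Since $16^{k_1-k_2}\le a^2$ and $a'\ge a^{1.01}$, we obtain $K(k_2)\le a'^{\,1.4}$. Also,
$$Y(k_2)\le\max\{64^{-k_2}a^{1.8},\,a^{1.96}\}\le a'^{\,1.8}.$$
This is the new condition (R4).

**Step 6: the new direction.** The bound (12) is weaker than (R3). We restore the exponent by using the direction on which the register has settled.

For $k>k_1$, put $V(k)=X_{q'}(k)/A'(k)$. By (12) and (13), $|V(k)-Mv|\le a^{0.37}\le a^{1/3}$. Define
$$E(k)=\max_{j\le k}64^{\,j-k}\,|X_{q'}(j)-A'(j)V(k)|.$$
Apply (4) to the functionals $x\mapsto x_i-x_1V_i(k)$, which vanish on $X_{q'}(k)$. This gives
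$$A'(k+1)\,|V(k+1)-V(k)|\le\delta E(k)+O(K(k)+a^{1.8}).$$
Since $A'^*(k+1)=A'(k+1)$, the triangle inequality and (14) yield
$$E(k+1)\le\frac{E(k)}{64}+A'(k+1)|V(k+1)-V(k)|\le\frac{E(k)}{32}+O(16^{k_1-k}+a^{1.45}).$$
Starting from $E(k_1+1)\le1$, we get $E(k_2)=O(a^{1.45})\le a'^{\,1.4}$.

Set $v'=V(k_2)$. It has first coordinate 1, satisfies $|v'|\le2$, and meets the new condition (R3). The relay is therefore ready for $(q,q',s',v')$ in round $k_2$. ∎
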